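\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem*{Thm}{Theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jet}{\operatorname{jet}}

\title[Christoffel deformations as Schur complements]{Christoffel deformations as Schur complements: a short proof of Lazag's formulas for the Plancherel measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Multiply the weight of the Charlier ensemble by the square of a polynomial with $k$ distinct real roots. Lazag proved that, in the regime leading to the poissonized Plancherel measure, the correlation kernel converges to a kernel made of discrete Wronskians of Bessel functions, and that similar kernels describe the Palm measures of the poissonized Plancherel measure. We give a short proof of both statements. The deformed kernel is a Schur complement of an undeformed one, so that only the latter has to be passed to the limit. The Wronskians then come from the three-term recurrence by linear algebra, which also shows that the denominators do not vanish. For the $z$-measures of the principal and complementary series, the method gives corrected versions of Lazag's formulas, and their limit as $\xi\to1$ for every $k$.
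\end{abstract}

\maketitle

\noindent Keywords: determinantal point processes, Christoffel deformations, Palm measures, Schur complement, Plancherel measure, $z$-measures, Gamma kernel

\section{Introduction}

\subsection{Partitions and point processes}
A partition $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ is encoded by the subset $\{\lambda_i-i:\ i\ge1\}$ of $\Z$. In this way the poissonized Plancherel measure and the $z$-measures become determinantal point processes. Their kernels are expressed through Bessel functions \cite{boo,johansson} and Gauss hypergeometric functions \cite{bomeixner}, and a limit of the $z$-measures gives the Gamma process \cite{bogamma}.

\subsection{Christoffel deformations}
Let $U=\{u_1,\dots,u_k\}$ be a set of $k$ real numbers and let $q(x)=\prod_i(x-u_i)$. The Christoffel deformation at $U$ of an orthogonal polynomial ensemble is obtained by multiplying its weight by $q^2$. Lazag \cite{lazag} carried this operation over to the three processes above, which have infinitely many particles. His main theorem computes the limit of the deformed Charlier ensemble, and with it the Palm measures of the poissonized Plancherel measure \cite[Theorems 3.1 and 3.3]{lazag}.

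His proof, the only one we know of, starts from Christoffel's determinantal formula for the deformed polynomials and from a formula for their norms. The entries of the determinants are Charlier polynomials and their derivatives, and are estimated by contour integrals with a branch cut. Divergent terms of order $\log N$ are removed by row operations, and the diagonal of the kernel is handled by a separate cofactor expansion. The Palm measures need one more passage to the limit.

The proof below uses none of these steps. It rests on the Schur complement
\[
K^U(x,y)=K(x,y)-K(x,U)\,K(U,U)^{-1}K(U,y).
\]
The deformed $N$-point kernel is, up to signs, the Schur complement of the undeformed $(N+k)$-point kernel. Since $K^U$ depends continuously on $K$, it is enough to find the limit of the undeformed kernel, and this is a termwise limit of a series. The Wronskians enter only after the limit, through an identity valid for any solution of a three-term recurrence (Proposition \ref{prop:key}).

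\subsection{Background and earlier work}
Shirai and Takahashi \cite{st} identified $K^U$ as the kernel of the reduced Palm measure. Lazag \cite[Proposition 2.7]{lazag} deduced that, for $U$ inside the support of the weight, Palm measures of orthogonal polynomial ensembles are Christoffel deformations. We use this link in the opposite direction, and for all real $U$. A related rank-one comparison serves in \cite{nns} to transfer asymptotics to Christoffel transforms of symmetric weights.

That Palm kernels inherit the integrable form, which is Step 2 in the proof of Proposition \ref{prop:key}, appears in Bufetov \cite{bufetov}; see \cite{cgrt} for the relation to Darboux transformations. For orthogonal polynomials, Proposition \ref{prop:key} amounts to \cite[Proposition 2.5]{lazag}, and it is close to the known determinantal formulas for averages of characteristic polynomials \cite{bds,rosengren}. What we add is a direct proof which needs neither polynomials nor orthogonality, and which therefore applies to the limiting kernels themselves.

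The termwise limit is the classical argument for formulas of Mehler--Heine type \cite[\S8.1]{szego}. Its normalization by a Gamma function is the one in which Bertola and Ruzza \cite[Lemma 1.3]{br} quote Lazag's asymptotics.

\subsection{Main results}
The first statement is Lazag's main theorem, which we prove with his formulas and under his hypotheses; see Theorems \ref{thm:main} and \ref{thm:palm}.

\begin{Thm}
Let $\alpha>0$ and let $U\subset\R$ be finite. Deform the $N$-point Charlier ensemble with parameter $\alpha/N$ at $U+N$, and shift it by $-N$. As $N\to\infty$, its kernel converges pointwise to an explicit kernel made of discrete Wronskians of Bessel functions. If $U\subset\Z$, the same expression with shifted indices is a kernel for the reduced Palm measure at $U$ of the poissonized Plancherel measure.
\end{Thm}

We also prove that the Wronskians in the denominators are non-zero. This is needed for the passage to the limit in \cite{lazag}, but is not verified there.

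The other two results of \cite{lazag} concern the $z$-measures. They need corrections, both in the definition of the deformed measure and in the formulas, and it is the corrected statements that we prove; see Theorems \ref{thm:z} and \ref{thm:gamma}. The changes are listed in Remarks \ref{rem:z} and \ref{rem:gamma}.

\begin{Thm}
For a $z$-measure of the principal or complementary series, the Christoffel deformation at a finite set $U\subset\R$, in the sense of Definition \ref{def:z}, is determinantal, with a kernel made of discrete Wronskians of Gauss hypergeometric functions. The same holds for the reduced Palm measure at a finite set $U\subset\Z$.
\end{Thm}

\begin{Thm}
For the same parameters and any finite $U\subset\R$, these deformations converge as $\xi\to1$ to a determinantal process, whose kernel is the Schur complement at $U$ of the Gamma kernel extended to real arguments.
\end{Thm}

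The last limit is considered in \cite{lazag} for $k=1$ only.

\subsection{Organization of the paper}
Section \ref{sec:schur} contains the linear algebra. Section \ref{sec:charlier} completes the proof of the main theorem. Section \ref{sec:z}, which is not needed for it, treats the $z$-measures and the Gamma process.

\section{Christoffel deformations and Schur complements}\label{sec:schur}

\subsection{Notation}
Throughout, $U=\{u_1,\dots,u_k\}$ consists of $k\ge0$ distinct real numbers, $q(x)=\prod_i(x-u_i)$, and $\eps(x)$ is the sign of $q(x)$, with $\eps=1$ on $U$. For a kernel $K$ and finite sets $V,V'$, we write $K(V,V')$ for the matrix $(K(v,v'))_{v\in V,v'\in V'}$. Empty determinants equal $1$. For entire functions $f,g$ we put
\[
[f,g](x,y)=\frac{f(x)g(y)-g(x)f(y)}{x-y},\qquad [f,g](x,x)=f'(x)g(x)-f(x)g'(x).
\]
If $f_N\to f$ and $g_N\to g$ locally uniformly in $\C$, the derivatives converge as well. Hence $[f_N,g_N]\to[f,g]$ at every point, the diagonal included.

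\subsection{Schur complements and Palm measures}
Let $K$ be a symmetric kernel such that $K(U,U)$ is invertible. Its \emph{Schur complement} at $U$ is
\begin{equation}\label{eq:schur}
K^U(x,y)=K(x,y)-K(x,U)\,K(U,U)^{-1}K(U,y).
\end{equation}
It vanishes when $x$ or $y$ lies in $U$. Multiplying $K(x,y)$ by $g(x)g(y)$, where $g$ has no zero in $U$, multiplies $K^U(x,y)$ by the same factor. For a finite set $Y$ disjoint from $U$, block elimination gives
\begin{equation}\label{eq:minor}
\det K^U(Y,Y)=\frac{\det K(U\cup Y,U\cup Y)}{\det K(U,U)}.
\end{equation}

A random set $X\subset\Z$ is \emph{determinantal} with kernel $K$ if $\P(Y\subset X)=\det K(Y,Y)$ for all finite $Y$. The kernel $\eps(x)\eps(y)K(x,y)$ defines the same process. Since $\{0,1\}^\Z$ is compact and the numbers $\P(Y\subset X)$ determine the law of $X$, pointwise convergence of kernels implies weak convergence to a determinantal process with the limit kernel.

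If $U\subset\Z$ and $\P(U\subset X)>0$, the \emph{reduced Palm measure} at $U$ is the law of $X\setminus U$ given $U\subset X$. By \eqref{eq:minor}, it is determinantal with kernel $K^U$.

\subsection{Orthogonal polynomial ensembles}
Let $\omega\ge0$ be a weight on $\Z$ with infinite support and finite moments, and let $\pi_0,\pi_1,\dots$ be its orthonormal polynomials. The $N$-point ensemble with weight $\omega$ gives to $\{x_1,\dots,x_N\}$ a probability proportional to $\prod_{i<j}(x_i-x_j)^2\prod_i\omega(x_i)$. It is determinantal (see \cite{konig}) with kernel
\[
\cK_{N,\omega}(x,y)=\sqrt{\omega(x)\omega(y)}\sum_{n<N}\pi_n(x)\pi_n(y).
\]
Its \emph{Christoffel deformation} at $U$ is the $N$-point ensemble with weight $q^2\omega$.

\begin{lem}\label{lem:christoffel}
Suppose that the function $\omega$ is extended to $\Z\cup U$ and is positive on $U$. Then $\cK_{N+k,\omega}(U,U)$ is invertible and
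\[
\cK_{N,q^2\omega}(x,y)=\eps(x)\eps(y)\,\cK_{N+k,\omega}^U(x,y),\qquad x,y\in\Z.
\]
\end{lem}

\begin{proof}
Let $H\subset\ell^2(\Z,\omega)$ be the space of polynomials of degree less than $N+k$, and let $R(x,y)=\sum_{n<N+k}\pi_n(x)\pi_n(y)$ be its reproducing kernel. The polynomials $R(\cdot,u_i)$ represent the evaluations at the points $u_i$, so they are linearly independent. Their Gram matrix is $R(U,U)$, and $R^U$ is the reproducing kernel of their orthogonal complement, which consists of the multiples of $q$ in $H$. If $\tilde\pi_n$ are the orthonormal polynomials of $q^2\omega$, then $(q\tilde\pi_n)_{n<N}$ is an orthonormal basis of this complement. Thus $R^U(x,y)=q(x)q(y)\sum_{n<N}\tilde\pi_n(x)\tilde\pi_n(y)$. Now multiply by $\eps(x)\eps(y)\sqrt{\omega(x)\omega(y)}$.
\end{proof}

\subsection{Schur complements as discrete Wronskians}\label{sec:wronskian}
Let $(\varphi_n)_{n\in\Z}$ be entire functions which satisfy, for some constants $a_n,b_n$,
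\begin{equation}\label{eq:rec}
x\varphi_n(x)=a_{n+1}\varphi_{n+1}(x)+b_n\varphi_n(x)+a_n\varphi_{n-1}(x).
\end{equation}
Let $\jet f$ be the column with entries $f(u_1),\dots,f(u_k),f'(u_1),\dots,f'(u_k)$, and set
\begin{gather*}
K_n=a_n[\varphi_n,\varphi_{n-1}],\qquad
\delta_n=\det\begin{pmatrix}\jet\varphi_n&\cdots&\jet\varphi_{n+2k-1}\end{pmatrix},\\
D_n(x)=\det\begin{pmatrix}\jet\varphi_n&\cdots&\jet\varphi_{n+2k}\\ \varphi_n(x)&\cdots&\varphi_{n+2k}(x)\end{pmatrix}.
\end{gather*}

\begin{prop}\label{prop:key}
If $K_{n+k}(U,U)$ is invertible, then $\delta_n\ne0$ and, for $x,y\notin U$,
\begin{equation}\label{eq:key}
K_{n+k}^U(x,y)=\frac{a_na_{n+1}\cdots a_{n+2k}}{\delta_n^2\,q(x)q(y)}\,[D_n,D_{n-1}](x,y).
\end{equation}
\end{prop}

\begin{proof}
We may assume that $k\ge1$ and, after shifting the indices, that $n=-k$. Write $K=K_0$, $\delta=\delta_{-k}$ and $S=\operatorname{span}(\varphi_{-k},\dots,\varphi_{k-1})$. By \eqref{eq:rec}, multiplication by $x$ moves an index by at most one. Hence $S$ contains $r\varphi_0$ and $r\varphi_{-1}$ for every polynomial $r$ of degree less than $k$, and
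\begin{equation}\label{eq:S}
qK(\cdot,u_i)\in S,\qquad q\varphi_0\in a_1\cdots a_k\,\varphi_k+S,\qquad q\varphi_{-1}\in a_{-1}\cdots a_{-k}\,\varphi_{-k-1}+S.
\end{equation}

\smallskip\noindent\textbf{Step 1.} We show that $\jet:S\to\C^{2k}$ is onto. As $K(U,U)$ has no zero row, $\varphi_0$ and $\varphi_{-1}$ do not both vanish at $u_i$. Multiplying one of them by $q(x)/(x-u_i)$ gives an element of $S$ which vanishes at every point of $U$ except $u_i$. So the values on $U$ can be prescribed. The functions $qK(\cdot,u_j)$ vanish on $U$, and their derivatives there form the invertible matrix $(q'(u_i)K(u_i,u_j))$. So the derivatives can be prescribed too. Therefore $\delta\neq0$, and $\jet$ is injective on $S$.

\smallskip\noindent\textbf{Step 2.} Put $Tf=f-K(\cdot,U)K(U,U)^{-1}f(U)$. The function $Tf$ vanishes on $U$, and $T$ fixes every function vanishing on $U$. Applied to $K$ in either variable, $T$ gives $K^U$. Hence $T_xT_y(xK)=T_x(xK^U)=xK^U$, and likewise $T_xT_y(yK)=yK^U$. Applying $T_xT_y$ to
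\[
(x-y)K(x,y)=a_0\big(\varphi_0(x)\varphi_{-1}(y)-\varphi_{-1}(x)\varphi_0(y)\big),
\]
we find $K^U=a_0[T\varphi_0,T\varphi_{-1}]$.

\smallskip\noindent\textbf{Step 3.} The function $qT\varphi_0$ has zero jet, since both factors vanish on $U$, and it lies in $a_1\cdots a_k\varphi_k+S$ by \eqref{eq:S}. The determinant $D_{-k}$ has zero jet, because of repeated rows, and expanding along the last row shows that it lies in $\delta\varphi_k+S$. In the same way, $qT\varphi_{-1}\in a_{-1}\cdots a_{-k}\varphi_{-k-1}+S$ and $D_{-k-1}\in\delta\varphi_{-k-1}+S$ have zero jet. Since $\jet$ is injective on $S$,
\[
qT\varphi_0=\frac{a_1\cdots a_k}{\delta}\,D_{-k},\qquad qT\varphi_{-1}=\frac{a_{-1}\cdots a_{-k}}{\delta}\,D_{-k-1}.
\]
Substituting in Step 2 gives \eqref{eq:key}.
\end{proof}

\section{The Charlier ensemble and the Plancherel measure}\label{sec:charlier}

\subsection{The discrete Bessel kernel}
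Fix $\alpha>0$ and write
\begin{equation}\label{eq:J}
J_x=J_x(2\sqrt\alpha)=\sum_{m\ge0}\frac{(-1)^m\alpha^{m+x/2}}{m!\,\Gamma(x+m+1)},\qquad L_x=\frac{\partial}{\partial x}J_x.
\end{equation}
In this section we use the notation of \S\ref{sec:wronskian} with $\varphi_n(x)=J_{x-n}$. The relation $xJ_x=\sqrt\alpha\,(J_{x-1}+J_{x+1})$ gives \eqref{eq:rec} with $a_n=\sqrt\alpha$ and $b_n=n$.

The poissonized Plancherel measure gives to $\lambda$ the mass $e^{-\alpha}\alpha^{|\lambda|}(\dim\lambda/|\lambda|!)^2$, where $|\lambda|=\sum_i\lambda_i$ and $\dim\lambda$ counts the standard tableaux of shape $\lambda$. Under this measure the set $\{\lambda_i-i\}$ is determinantal with kernel $K_0$ \cite{boo,johansson}. It is called the \emph{discrete Bessel process}.

\subsection{Deformations of the Charlier ensemble and main result}
Put $a=\alpha/N$. The Charlier weight, shifted by $-N$, is the restriction to $\Z$ of
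\[
\omega_N(x)=\frac{e^{-a}a^{x+N}}{\Gamma(x+N+1)}.
\]
This function is positive for real $x>-N-1$. For $p\in\Z$, Lazag's Wronskians are
\[
A_{k,p}(x)=\det\begin{pmatrix}(J_{u_i+p-j})\\ (L_{u_i+p-j})\\ (J_{x+p-j})\end{pmatrix}_{\substack{1\le i\le k\\ 0\le j\le 2k}},\qquad
C_{k,p}=\det\begin{pmatrix}(J_{u_i+p-j})\\ (L_{u_i+p-j})\end{pmatrix}_{\substack{1\le i\le k\\ 0\le j<2k}}.
\]
That is, $A_{k,p}=D_{-p}$ and $C_{k,p}=\delta_{-p}$. Set
\[
W_p(x,y)=\frac{\alpha^{\frac{2k+1}2}}{C_{k,p}^2\,|q(x)q(y)|}\,
\frac{A_{k,p}(x)A_{k,p+1}(y)-A_{k,p}(y)A_{k,p+1}(x)}{x-y}.
\]
For $x=y$ the last fraction is read as $A_{k,p}'(x)A_{k,p+1}(x)-A_{k,p}(x)A_{k,p+1}'(x)$. If $x$ or $y$ lies in $U$, we give $W_p(x,y)$ its limiting value $0$.

\begin{thm}[{\cite[Theorem 3.1]{lazag}}]\label{thm:main}
Let $\alpha>0$ and let $u_1,\dots,u_k\in\R$ be distinct. Then $C_{k,p}\neq0$ for every $p\in\Z$, and for all $x,y\in\Z$,
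\[
\lim_{N\to\infty}\cK_{N,q^2\omega_N}(x,y)=W_0(x,y).
\]
In particular, the deformed ensembles converge weakly to the determinantal process with kernel $W_0$.
\end{thm}

In \cite{lazag} the points $u_i$ are called $\tilde u_i$, and the kernel on the left is written $K_N^{\alpha/N,k}(x+N,y+N)$.

\subsection{Proof of Theorem \ref{thm:main}}
We need two facts about the undeformed kernels, which are proved just below.

\begin{lem}\label{lem:bessel}
\textup{(i)} For every $n\in\Z$, the matrix $K_n(U,U)$ is positive definite.

\textup{(ii)} For all real $x,y$, we have $\cK_{N+k,\omega_N}(x,y)\to K_k(x,y)$ as $N\to\infty$.
\end{lem}

By (i), Proposition \ref{prop:key} applies with $n=-p$. It shows that $C_{k,p}\ne0$ and
\begin{equation}\label{eq:W}
W_p(x,y)=\eps(x)\eps(y)\,K^U_{k-p}(x,y).
\end{equation}
Expression \eqref{eq:schur} is a continuous function of finitely many values of $K$, as long as $K(U,U)$ is invertible. So Lemmas \ref{lem:christoffel} and \ref{lem:bessel} give, for large $N$,
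\[
\cK_{N,q^2\omega_N}(x,y)=\eps(x)\eps(y)\,\cK^U_{N+k,\omega_N}(x,y)\longrightarrow\eps(x)\eps(y)\,K_k^U(x,y)=W_0(x,y).
\]
This proves the theorem. \qed

\begin{proof}[Proof of Lemma \ref{lem:bessel}]
(i) By \eqref{eq:J}, as $s\to+\infty$,
\begin{equation}\label{eq:Jdecay}
J_{x+s}=\frac{\alpha^{(x+s)/2}}{\Gamma(x+s+1)}\big(1+O(1/s)\big),
\end{equation}
locally uniformly in $x\in\C$. Thus $K_n\to0$ as $n\to-\infty$. By \eqref{eq:rec}, $K_{n+1}(x,y)-K_n(x,y)=\varphi_n(x)\varphi_n(y)$. Hence $K_n(x,y)=\sum_{s>-n}J_{x+s}J_{y+s}$, and $K_n(U,U)$ is the Gram matrix of the sequences $(J_{u_i+s})_{s>-n}$. These are linearly independent, because \eqref{eq:Jdecay} gives $J_{v+s}/J_{u+s}\to0$ whenever $v>u$.

(ii) The monic Charlier polynomials, orthogonal for the weight $e^{-a}a^x/x!$, are
\[
p_n(x)=\sum_{m=0}^n\binom nm(-a)^m\frac{\Gamma(x+1)}{\Gamma(x-n+m+1)},
\]
and $p_n$ has squared norm $a^nn!$ (see \cite{ismail}). For fixed $l\in\Z$ and $N\ge|l|$, consider the entire function
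\[
f_{N,l}(x)=\frac{\alpha^{(x-l)/2}\,p_{N+l}(x+N)}{\Gamma(x+N+1)}
=\sum_{m\ge0}\frac1{N^m}\binom{N+l}{m}\frac{(-1)^m\alpha^{m+(x-l)/2}}{\Gamma(x-l+m+1)}.
\]
The coefficient $N^{-m}\binom{N+l}m$ tends to $1/m!$ and is at most $2^m/m!$. The factor $1/\Gamma(x-l+m+1)$ is bounded for $m\ge0$ and $x$ in a compact set. By dominated convergence, $f_{N,l}(x)\to J_{x-l}$ locally uniformly in $\C$. In terms of these functions, the Christoffel--Darboux formula reads
\[
\cK_{N+k,\omega_N}(x,y)=\sqrt{\rho_N(x)\rho_N(y)}\,\sqrt\alpha\,[f_{N,k},f_{N,k-1}](x,y),\qquad
\rho_N(x)=\frac{e^{-a}\,\Gamma(N+x+1)}{N^{x+1-k}\,\Gamma(N+k)}.
\]
Since $\rho_N(x)\to1$, this tends to $K_k(x,y)$.
\end{proof}

\subsection{Palm measures of the discrete Bessel process}

\begin{thm}[{\cite[Theorem 3.3]{lazag}}]\label{thm:palm}
Let $\alpha>0$ and let $u_1,\dots,u_k\in\Z$ be distinct. The reduced Palm measure at $U$ of the discrete Bessel process is determinantal with kernel $W_k$.
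\end{thm}

\begin{proof}
It is well defined by Lemma \ref{lem:bessel}(i), and its kernel is $K_0^U$. Take $p=k$ in \eqref{eq:W}.
\end{proof}

\section{The $z$-measures and the Gamma process}\label{sec:z}

\subsection{Deformations and Palm measures of the $z$-measures}
In this section $0<\xi<1$, and $(z,z')$ belongs either to the \emph{principal series} ($z'=\bar z\notin\R$) or to the \emph{complementary series} ($z,z'\in(m,m+1)$ for some $m\in\Z$). With $(z)_\lambda=\prod_i(z-i+1)_{\lambda_i}$, where $(c)_j=\Gamma(c+j)/\Gamma(c)$, the $z$-measure is the probability measure
\[
M_{z,z',\xi}(\lambda)=(1-\xi)^{zz'}\xi^{|\lambda|}(z)_\lambda(z')_\lambda\Big(\frac{\dim\lambda}{|\lambda|!}\Big)^2.
\]
All these masses are positive. We keep the lattice $\Z$; adding $1/2$ to every point gives the convention of \cite{bomeixner,lazag}. For $n\in\Z$, define the positive numbers
\[
w(n)=\Gamma(z+n+1)\Gamma(z'+n+1)\,\xi^n,\qquad h_n=\frac{w(n)}{(1-\xi)^{z+z'+2n+1}},
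\]
and the entire functions, real on $\R$,
\[
g_n(x)=\frac{{}_2F_1(-z-n,-z'-n;x-n+1;\zeta)}{\Gamma(x-n+1)},\qquad\zeta=\frac{\xi}{\xi-1}.
\]
We now use the notation of \S\ref{sec:wronskian} with $\varphi_n=g_n/\sqrt{h_n}$. Since $\partial_\zeta g_n=(z+n)(z'+n)g_{n-1}$, the hypergeometric differential equation for $g_{n+1}$ reads
\[
xg_n=g_{n+1}+\big(n-(z+z'+2n+1)\zeta\big)g_n+\zeta(\zeta-1)(z+n)(z'+n)g_{n-1}.
\]
Thus \eqref{eq:rec} holds, with
\[
a_n=\sqrt{\frac{h_n}{h_{n-1}}}=\frac{\sqrt{\xi(z+n)(z'+n)}}{1-\xi},\qquad K_n=\frac{[g_n,g_{n-1}]}{h_{n-1}}.
\]

Let $\cX_n$ be the family of all sets $\{\lambda_i-i+n:\ i\ge1\}$, and let $P_n$ be the image of $M_{z+n,z'+n,\xi}$ on $\cX_n$. By a theorem of Borodin and Olshanski \cite[Section 3]{bomeixner},
\begin{equation}\label{eq:BO}
P_n\text{ is determinantal with kernel }\sqrt{w(x)w(y)}\,K_n(x,y).
\end{equation}
They state this for $n=0$, in terms of the functions $\psi_{-j-1/2}(x+1/2)=\sqrt{w(x)}\,\varphi_j(x)$. The general case is the substitution $(z,z',x)\mapsto(z+n,z'+n,x-n)$.

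For $X\in\cX_n$, choose $N$ such that $X$ contains all integers below $-N$, and put
\[
E_X(u)=\frac1{\Gamma(u+N+1)}\prod_{x\in X,\ x\ge-N}(u-x).
\]
This entire function does not depend on $N$, and its zero set is $X$. It plays the role of a characteristic polynomial; compare \cite{bos}.

\begin{defi}\label{def:z}
The \emph{Christoffel deformation} of $M_{z,z',\xi}$ at $U$ is the probability measure $M^U_{z,z',\xi}$ on $\cX_0$ proportional to $P_0(X)\prod_{u\in U}E_X(u)^2$.
\end{defi}

On partitions with at most $N$ rows the added factor is a constant multiple of $\prod_{j\le N}q(\lambda_j-j)^2$, exactly as for an $N$-point ensemble.

\begin{thm}\label{thm:z}
Let $(z,z')$ be in the principal or complementary series, let $0<\xi<1$, and let $u_1,\dots,u_k\in\R$ be distinct. Then $\delta_n\ne0$ for all $n$. Consider the kernels on $\Z$
\begin{equation}\label{eq:zkernel}
\Big(\frac{\sqrt\xi}{1-\xi}\Big)^{2k+1}\sqrt{(z+n)_{2k+1}(z'+n)_{2k+1}}\;
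\frac{\sqrt{w(x)w(y)}}{\delta_n^2\,q(x)q(y)}\,[D_n,D_{n-1}](x,y),
\end{equation}
read as $0$ if $x$ or $y$ lies in $U$.

\textup{(i)} The measure $M^U_{z,z',\xi}$ is well defined and determinantal, with kernel \eqref{eq:zkernel} for $n=0$.

\textup{(ii)} If $U\subset\Z$, the reduced Palm measure of $P_0$ at $U$ has kernel \eqref{eq:zkernel} for $n=-k$.
\end{thm}

\begin{rem}\label{rem:z}
Wherever the functions $\psi_a$ are defined at the deformation points, row operations show that \eqref{eq:zkernel} with $n=0$ is the kernel of \cite[Theorem 4.2]{lazag}, up to the signs $\eps(x)\eps(y)$ and a constant factor. Three things have been changed.
\begin{enumerate}
\item For $k=0$ the constant printed there is $\xi z(z'-1)/(\xi-1)$, whereas \eqref{eq:BO} requires $\sqrt{\xi zz'}/(1-\xi)$.
\item The weight in \cite[Definition 4.1]{lazag} is a product over the non-zero rows of $\lambda$, with no factor compensating for their varying number. In general it does not reduce to the Christoffel weight of an $N$-point ensemble, as the argument there requires.
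\item To pass from (i) to (ii), one lowers both $z$ and $z'$ by $k$ and adds $k$ to $x$, $y$ and the $u_i$. In \cite[Theorem 4.4]{lazag} only $z$ is lowered.
\end{enumerate}
\end{rem}

\subsection{Proof of Theorem \ref{thm:z}}
For a finite set $V\subset\R$, let $\Delta(V)$ be its Vandermonde determinant and put
\[
Z_n(V)=\sum_{X\in\cX_n}P_n(X)\prod_{v\in V}E_X(v)^2.
\]
This is positive, since some $X\in\cX_n$ avoids $V$. The second identity below is the analogue of a known formula for orthogonal polynomial ensembles (see \cite{rosengren}).

\begin{lem}\label{lem:moments}
If $X\in\cX_n$ and $Y\subset\Z\setminus X$ has $m$ elements, then
\begin{equation}\label{eq:insert}
P_{n+m}(X\cup Y)=\frac{\Delta(Y)^2}{h_n\cdots h_{n+m-1}}\,P_n(X)\prod_{y\in Y}w(y)E_X(y)^2.
\end{equation}
If $V\subset\R$ has $m$ elements, then $Z_n(V)$ is finite and
\begin{equation}\label{eq:moments}
\det K_{n+m}(V,V)=\frac{\Delta(V)^2}{h_n\cdots h_{n+m-1}}\,Z_n(V).
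\end{equation}
\end{lem}

By \eqref{eq:moments}, the measure $M^U_{z,z',\xi}$ is well defined, and all the determinants $\det K_n(U,U)$ are positive. Proposition \ref{prop:key} then shows that $\delta_n\neq0$ and that \eqref{eq:zkernel} equals $\sqrt{w(x)w(y)}\,K^U_{n+k}(x,y)$. Together with \eqref{eq:BO}, this proves (ii).

For (i), note that $M^U_{z,z',\xi}$ puts no particle in $U$, and let $Y\subset\Z\setminus U$ have $m$ elements. The sets in $\cX_0$ containing $Y$ are the disjoint unions $X\cup Y$ with $X\in\cX_{-m}$, and $E_{X\cup Y}(u)=E_X(u)\prod_{y\in Y}(u-y)$. Moreover, the right side of \eqref{eq:insert} vanishes if $X$ meets $Y$. So \eqref{eq:insert} and then \eqref{eq:moments} give
\begin{align*}
M^U_{z,z',\xi}(Y\subset X)&=\frac{\Delta(Y)^2\prod_{y\in Y}w(y)q(y)^2}{h_{-m}\cdots h_{-1}}\,\frac{Z_{-m}(U\cup Y)}{Z_0(U)}\\
&=\frac{\det K_k(U\cup Y,U\cup Y)}{\det K_k(U,U)}\prod_{y\in Y}w(y).
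\end{align*}
By \eqref{eq:minor}, this proves (i). \qed

\begin{proof}[Proof of Lemma \ref{lem:moments}]
Let $X\in\cX_n$ correspond to $\lambda$, take $N$ large, and put $X_N=X\cap[-N,\infty)$. Frobenius' formula \cite[(1.1)]{bomeixner} says that $\dim\lambda/|\lambda|!=|\Delta(X_N)|/\prod_{x\in X_N}(x+N)!$. Also $\xi^{|\lambda|}(z+n)_\lambda(z'+n)_\lambda=\prod_iw(\lambda_i-i+n)/w(n-i)$. Hence
\[
P_n(X)=\frac{(1-\xi)^{(z+n)(z'+n)}}{w(-N)\cdots w(n-1)}\,\Delta(X_N)^2\prod_{x\in X_N}\frac{w(x)}{(x+N)!^2}.
\]
Dividing two such expressions gives \eqref{eq:insert}. Summing \eqref{eq:insert} over $X$ and using \eqref{eq:BO} gives \eqref{eq:moments} for $V\subset\Z$.

To leave the lattice we compare Taylor coefficients in $\xi$. This device is used in \cite{bomeixner} to continue in $z,z'$; here we continue in the points $v_1,\dots,v_m$ of $V$. After multiplication by $h_{n+m-1}^m$ and by a power of $1-\xi$, identity \eqref{eq:moments} takes the form
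\[
(1-\xi)^\kappa\det\big([g_{n+m},g_{n+m-1}](V,V)\big)=\Delta(V)^2\sum_{X\in\cX_n}c_X\,\xi^{|\lambda|+\binom m2}\prod_iE_X(v_i)^2,
\]
where $\kappa$ and $c_X>0$ depend neither on $\xi$ nor on $V$. The left side is holomorphic in the disc $|\xi|<1$, on which $\operatorname{Re}\zeta<1/2$. Regard the right side as a formal power series; each of its coefficients is a finite sum.

The function $\Gamma(v+1)E_X(v)$ is rational in $v$, and so is each Taylor coefficient in $\xi$ of $\Gamma(v+1)g_j(v)$. Therefore, on both sides, each coefficient is an entire function of $(v_1,\dots,v_m)$ which becomes rational when multiplied by $\prod_i\Gamma(v_i+1)^2$. The coefficients agree whenever the $v_i$ are distinct positive integers, so they agree everywhere. The right side is thus the Taylor series of the left side. In particular it converges for $|\xi|<1$, and \eqref{eq:moments} follows.
\end{proof}

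\subsection{Deformations of the Gamma kernel}
Let $\gamma_z(x)=1/\Gamma(x+z+1)$, and let $w_1$ be the weight $w$ at $\xi=1$. Put
\[
G=\frac{\sin\pi z\,\sin\pi z'}{\pi\sin\pi(z-z')}\,[\gamma_{z'},\gamma_z]\quad\text{if }z\ne z',\qquad
G=\frac{\sin^2\pi z}{\pi^2}\,[\gamma_z,\gamma_z']\quad\text{if }z=z'.
\]
On $\Z$, the kernel $\sqrt{w_1(x)w_1(y)}\,G(x,y)$ is the Gamma kernel of \cite{bogamma}.

\begin{thm}\label{thm:gamma}
Let $(z,z')$ be in the principal or complementary series, and let $u_1,\dots,u_k\in\R$ be distinct. Then $G(U,U)$ is positive definite. As $\xi\to1$, each kernel \eqref{eq:zkernel} converges pointwise on $\Z\times\Z$ to
\[
\sqrt{w_1(x)w_1(y)}\;G^U(x,y),
\]
and $M^U_{z,z',\xi}$ converges weakly to the determinantal process with this kernel.
\end{thm}

\begin{rem}\label{rem:gamma}
For $z\neq z'$ the limit involves only $\Gamma$ and $\Gamma'$. For $U\subset\Z$ it is the reduced Palm measure of the Gamma process, studied for one point in \cite{bufol}. In \cite[Theorem 4.5]{lazag}, where $k=1$, the kernel is multiplied by $(1-\xi)^2$ before the limit is taken. Since the kernel converges without this factor, that limit is zero, and Theorem \ref{thm:gamma} replaces it.
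\end{rem}

\subsection{Proof of Theorem \ref{thm:gamma}}
By continuity of the Schur complement, it is enough to show that $K_n\to G$ on $\R\times\R$ for each $n$, and that $G(U,U)$ is positive definite.

The first point is the computation of \cite[Theorem 2.3]{bogamma}, which we repeat because we need it off the lattice. Let $z\ne z'$ and $t=\xi/(1-\xi)\to+\infty$. The connection formula between $0$ and $\infty$ for ${}_2F_1$ \cite[\S2.3]{aar} gives, locally uniformly in $\C$,
\[
g_n=c_nt^{z+n}\big(\gamma_z+O(1/t)\big)+c_n't^{z'+n}\big(\gamma_{z'}+O(1/t)\big),
\]
where $c_n=\Gamma(z-z')/\Gamma(-z'-n)$ and $c'_n=\Gamma(z'-z)/\Gamma(-z-n)$. Moreover $h_{n-1}\sim\Gamma(z+n)\Gamma(z'+n)\,t^{z+z'+2n-1}$. As $[\gamma_z,\gamma_z]=[\gamma_{z'},\gamma_{z'}]=0$ and $|\operatorname{Re}(z-z')|<1$, only the mixed terms survive in $K_n=[g_n,g_{n-1}]/h_{n-1}$. By the reflection formula,
\[
K_n\longrightarrow\frac{c_n'c_{n-1}-c_nc_{n-1}'}{\Gamma(z+n)\Gamma(z'+n)}\,[\gamma_{z'},\gamma_z]=G.
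\]
These estimates also hold, uniformly, for complex $z'$ on the circle $|z'-z|=1/2$. Both $K_n$ and $G$ are holomorphic in $z'$ on the closed disc it bounds, so the maximum principle settles the case $z'=z$.

By \eqref{eq:moments}, the kernels $K_n$ are positive semidefinite on $\R$, and hence so is $G$. Suppose that $G(U,U)d=0$ with $d\in\R^k$. By the Cauchy--Schwarz inequality, $\sum_id_iG(x,u_i)=0$ for all real, and therefore all complex, $x$. Now $G$ is a non-zero multiple of $[f,g]$, where $(f,g)$ is $(\gamma_{z'},\gamma_z)$ or $(\gamma_z,\gamma_z')$. So
\[
f(x)\sum_i\frac{d_i\,g(u_i)}{x-u_i}=g(x)\sum_i\frac{d_i\,f(u_i)}{x-u_i}.
\]
In both cases $f$ has infinitely many zeros, and none of them is a zero of $g$. The rational function on the right thus has infinitely many zeros and vanishes identically, and then so does the one on the left. Hence $d_if(u_i)=d_ig(u_i)=0$ for every $i$, which forces $d=0$. \qed

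\end{document}
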